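# Short Proofs for Top-$k$ Vote Elicitation under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oren, Filmus and Boutilier asked how long a prefix each voter must report before the winner of an election with $m$ candidates can be named with high probability. We give short proofs of their bounds for uniformly random preferences. For Borda, we obtain their lower bound $k=\Omega(m/\log m)$ in the stronger form $k=(1-o(1))m$, for every prediction method. The proof uses only second moments and needs no normal approximation. For plurality with unavailable candidates, a first-moment argument gives their upper bound $k=O(\log m)$ in the stronger form $k=O(\log\log m)$. This refutes their matching lower bound of $\Omega(\log m)$, and we show that $\log\log m$ is the correct order.

## 1 Introduction

Many voting rules are defined on complete rankings, which voters cannot reasonably supply when the candidates are numerous. A common remedy is *top-$k$ voting*, where each voter reports only her $k$ favorite candidates. The choice of $k$ then trades the effort of the voters against the risk of electing the wrong candidate. That risk is present even for plurality if candidates may become unavailable after the ballots are cast.

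Oren, Filmus and Boutilier [2013], henceforth OFB, studied this tradeoff for the plurality and Borda rules. Their central results concern uniformly random preferences. Their arguments split each score into a reported and an unreported part, and compare the two through concentration inequalities and normal approximation. This is delicate, because the candidates being compared are themselves selected by the reported votes.

In this work, we show that much less is needed. For Borda, we let about $\sqrt n$ of the $n$ voters demote the predicted winner in the unreported parts of their rankings. This leaves the prediction unchanged and often makes it wrong. It also changes the distribution of the profile so little that the prediction must already have been wrong with constant probability. For plurality, we compute the expected number of unreported votes for just two candidates, the true winner and the declared one.

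## 2 The Model

There is a set $C$ of $m$ candidates and a set $N$ of $n$ voters. Voter $i$ has a ranking $\pi_i$ of $C$, and $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ is the *profile*. We assume *impartial culture* throughout: the rankings are independent and uniform.

**Unavailable candidates.** Each candidate joins the *available set* $A$ with a fixed probability $p\in(0,1]$, independently of everything else. We write $r=|A|$. True scores are computed from the rankings restricted to $A$. Under *Borda*, a voter gives $c$ one point for each available candidate ranked below $c$. Under *plurality*, she gives one point to her favorite available candidate. The totals are $sc^B(c)$ and $sc^P(c)$. The *margin* of a score vector is its largest entry minus its second largest entry, so a tie has margin zero.

**Top-$k$ voting.** Each voter reports the first $k$ entries of her ranking of $C$. Top-$k$ voting counts only the points earned within these prefixes, and returns an available candidate with the highest count. More generally, a *predictor* is any rule that selects a member of $A$ given $A$ and the prefixes. It *errs* if another candidate has a strictly higher true score. (If $A$ is empty there is nothing to predict, and we count this as a success.)

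Our lower bounds hold for all predictors, and extend to randomized ones by fixing their coins. In particular, tie-breaking plays no role. *With high probability (w.h.p.)* means with probability $1-o(1)$ as $m\to\infty$.

**Related work.** OFB's argument for Borda uses variance calculations for both parts of the score, Bernstein's inequality, a partition of the votes into four classes, a third-moment estimate and the Berry–Esseen theorem. Filmus [n.d.] notes that this proof is incomplete and was repaired in later work.

The closest later work is that of Filmus and Oren [2014]. Given sufficiently many voters, they prove a nearly tight threshold theorem for all positional scoring rules, which includes a linear lower bound for Borda. Their approach passes to a Gaussian limit and analyzes the leading order statistics.[^1] We do not reprove their general theorem. Bentert and Skowron [2019] and Ayadi *et al.* [2020] study how well truncated ballots approximate voting rules, and Shah and Yu [2026] study adaptive elicitation of prefixes.

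Several of our ingredients have precedents:

- Bounding the margin by comparing two halves of the candidate set is the idea of OFB's Lemma 7, on plurality, which they credit to Neal Young. We combine it with the standard bounded-differences variance bound (cf. [Efron and Stein, 1981]).
- Perturbing each of $n$ independent inputs by about $n^{-1/2}$ is a classical device, developed into a general method by Chatterjee [2019]. Mossel *et al.* [2013] analyze the power of coalitions of about $\sqrt n$ voters.
- Our use of Lemma 4 is a discrete analogue of Gaussian anti-concentration bounds in terms of an expected maximum [Chernozhukov *et al.*, 2015; Belloni *et al.*, 2024].

**Our results.** Our main proof is of OFB's Borda lower bound. We also treat their other two theorems on impartial culture: we strengthen their Theorem 3, and show that their Theorem 6 is false as stated. Table 1 gives the comparison. The proofs of Theorems 1 and 3 are self-contained. Only Theorem 5, which replaces the false statement, uses a published estimate and the central limit theorem. We do not revisit OFB's worst-case or Mallows results.

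| Bound | OFB | This paper |
|---|---|---|
| Borda, lower | $\Omega(m/\log m)$ for $n=\Omega(m^3\log m)$ (Thm. 10) | $(1-o(1))m$ for $n\ge 4m^2$ (Thm. 1) |
| Plurality, upper | $O(\log m)$ for $n=\exp(\Omega(m))$ (Thm. 3) | $O(\log\log m)$ for $n=\omega(m\log m)$ (Thm. 3) |
| Plurality, lower | $\Omega(\log m)$ for $n=\exp(\Omega(m))$ (Thm. 6, false) | $\Omega(\log\log m)$ for $n=\omega(m\log^3 m)$ (Thm. 5) |

Table 1: Bounds on $k$ under impartial culture. The plurality rows assume $p<1$.

## 3 Top-$k$ Prediction and Borda Scoring

We begin with the main theorem.

**Theorem 1** (Avg. case lower bound, Borda)**.** *Fix $p\in(0,1]$ and $\delta\in(0,1)$. There is an $\varepsilon>0$ such that for all sufficiently large $m$, all $n\ge4m^2$ and all $k\le(1-\delta)m$, every predictor of the Borda winner errs with probability at least $\varepsilon$.*

The whole argument is in the next lemma. It lets the prefix length depend on the voter only so that it will also cover $p<1$.

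**Lemma 2.** *Suppose that all $m\ge8$ candidates are available, and that voter $i$ reports a prefix of fixed length $k_i$. Let $\ell\ge1$ be an integer such that $N'=\{i:k_i\le m-2\ell\}$ contains at least half of the voters, and put $K=16(m/\ell)^2$. If $n\ge\max(4m^2,K^2)$, then every predictor errs with probability at least $e^{-K^2}/4$.*

*Proof.* **Step 1: the margin is small.** Fix disjoint sets $C_1,C_2$ of $\lfloor m/2\rfloor$ candidates each, and let
$$F=\max_{c\in C_1}sc^B(c)-\max_{c\in C_2}sc^B(c).$$
By symmetry, $\mathbb E[F]=0$. Replacing one vote changes $F$ by at most $2m$. Hence the increments of the martingale $\mathbb E[F\mid\pi_1,\dots,\pi_i]$ are at most $2m$ in absolute value. They are orthogonal, so $\mathbb E[F^2]\le4m^2n$. By Chebyshev's inequality, $\Pr[|F|\ge4m\sqrt n]\le1/4$.

The margin is at most $|F|$, unless $m$ is odd and the candidate outside $C_1\cup C_2$ is the unique winner. By symmetry, this exception has probability at most $1/m\le1/8$. Therefore
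$$\Pr[\text{the margin is less than }4m\sqrt n]\ge5/8.\tag{1}$$

**Step 2: a few unreported changes defeat the prediction.** Call the last $\ell$ positions of a ranking its *lower block*, and the $\ell$ positions just above them its *upper block*. Voters in $N'$ report neither block.

Let $a$ be the predicted winner. Mark each voter of $N'$ independently with probability $\theta=K/\sqrt n\le1$. Each marked voter who has $a$ in her upper block moves $a$ down exactly $\ell$ positions, preserving the order of the other candidates. Call the resulting profile $\boldsymbol\pi'$. It has the same prefixes as $\boldsymbol\pi$, so the prediction is still $a$.

For a fixed candidate $c$, let $Z_c$ count the marked voters who have $c$ in the upper block in $\boldsymbol\pi$. This is a binomial variable with mean
$$\nu=|N'|\,\theta\,\ell/m\ \ge\ 8(m/\ell)\sqrt n\ \ge\ 32m,$$
where we used $m/\ell\ge2$ and $\sqrt n\ge2m$. By Chebyshev's inequality, $\Pr[Z_c<\nu/2]\le4/\nu\le1/(8m)$. So with probability at least $7/8$ we have $Z_c\ge\nu/2$ for all $c$, and in particular for $c=a$.

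In that case $a$ loses $\ell Z_a\ge4m\sqrt n$ points, and no other candidate loses any. Together with (1), this gives
$$\Pr[\text{the predictor errs on }\boldsymbol\pi']\ge1/2.\tag{2}$$

**Step 3: the two profiles have comparable distributions.** Condition on the prefixes. This fixes $a$, and leaves the votes independent, each uniform among the completions of its prefix. For $i\in N'$, let $\xi_i$ be $-1$ if $\pi_i$ has $a$ in the upper block, $+1$ if it has $a$ in the lower block, and $0$ otherwise.

Moving $a$ down $\ell$ positions is a bijection from the completions with $\xi_i=-1$ to those with $\xi_i=+1$. (Both sets are empty if $a$ is in the prefix.) Thus $\xi_i$ has conditional mean zero. Step 2 transfers a $\theta$ fraction of the probability along this bijection, so it multiplies the probability of each completion by $1+\theta\xi_i$. The law of $\boldsymbol\pi'$ therefore has density
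$$\Lambda=\prod_{i\in N'}(1+\theta\xi_i)$$
with respect to the law of $\boldsymbol\pi$. By conditional independence, $\mathbb E[\Lambda^2]\le(1+\theta^2)^n\le e^{K^2}$.

Let $\mathcal E$ be the event that the predictor errs on $\boldsymbol\pi$. By (2) and the Cauchy–Schwarz inequality,
$$\tfrac12\le\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le\sqrt{e^{K^2}\Pr[\mathcal E]}.\qquad\square$$

*Proof of Theorem 1.* Take $\ell=\lfloor\delta pm/4\rfloor$. If $p=1$, apply Lemma 2 with $k_i=k$. Since $K$ stays bounded as $m$ grows, we are done.

If $p<1$, let $H_i$ be the number of available candidates outside the prefix of voter $i$. It is binomial with mean at least $4\ell$, so Chebyshev's inequality gives $\Pr[H_i<2\ell]\le1/\ell$. By Markov's inequality, w.h.p. at least half of the voters have $H_i\ge2\ell$.

Now condition on $A$ and on the position of every unavailable candidate in every vote. This fixes the $H_i$. The rankings restricted to $A$ remain independent and uniform, and voter $i$ reveals exactly the first $r-H_i$ entries of hers. So w.h.p. Lemma 2 applies with $r$ in place of $m$, where $2\ell\le r\le m$. Again $K\le16(m/\ell)^2$ is bounded in terms of $p$ and $\delta$. □

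*Remark.* The hypothesis $n\ge4m^2$ was used only to bound $\Pr[Z_c<\nu/2]$. The Chernoff bound gives $\Pr[Z_c<\nu/2]\le e^{-\nu/8}\le e^{-2\sqrt n}$, which is at most $1/(8m)$ when $n\ge\ln^2m$. So $4m^2$ can be replaced by $\ln^2m$ in both statements.

Since $\delta$ is arbitrary, naming the Borda winner w.h.p. requires $k=(1-o(1))m$, even when $p=1$. As $n=\Omega(m^3\log m)$ implies $n\ge4m^2$ for large $m$, this contains OFB's Theorem 10.

## 4 Top-$k$ Prediction and Plurality Scoring

For plurality we fix $p<1$, since otherwise $k=1$ is enough. Call a vote *blank* if its prefix contains no available candidate. Top-$k$ voting counts exactly the votes that are not blank.

**Theorem 3** (Avg. case upper bound, plurality)**.** *Let $m\ge3$ and $n\ge m\ln m$. Top-$k$ voting returns the unique true plurality winner, except with probability at most*
$$6\sqrt{(1-p)^k\ln m}+4\sqrt{\frac{m\ln m}{n}}.$$
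*In particular, if $n=\omega(m\log m)$, then $k=\lceil2\ln\ln m/\ln\frac1{1-p}\rceil$ suffices w.h.p.*

*Proof.* Condition on $A$; we may assume $r\ge2$. Whether a vote is blank depends only on the set of positions occupied by $A$. The voter's favorite available candidate depends only on the order within $A$. The two are therefore independent, and the favorite is uniform on $A$.

Let $q$ be the probability, given $A$, that a vote is blank, and put $\mu=n/r$. Write $M_s$ and $G_s$ for the maximum and the margin of the scores when $s$ votes are cast independently and uniformly among $r$ candidates. For $0<t\le1$, Jensen's inequality gives
$$e^{t(\mathbb E[M_n]-\mu)}\le\sum_{c\in A}\mathbb E\big[e^{t(sc^P(c)-\mu)}\big]\le me^{\mu(e^t-1-t)}\le me^{\mu t^2}.$$
Taking $t=\sqrt{(\ln m)/\mu}$ yields the standard bound $\mathbb E[M_n]\le\mu+\lambda$, where $\lambda=2\sqrt{\mu\ln m}$.

We first show that the declared winner $a$ has nearly the highest score. Let $b$ be the true winner of smallest index, and let $Y_c$ count the blank votes whose favorite is $c$. Since $a$ leads among the counted votes,
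$$0\le sc^P(b)-sc^P(a)\le Y_b-Y_a.$$
Given the prefixes, $a$ is fixed and the favorites of the blank votes are uniform, so $\mathbb E[Y_a]=q\mu$. Given all the favorites, $b$ is fixed and each vote is blank with probability $q$, so $\mathbb E[Y_b]=q\,\mathbb E[M_n]$. Hence
$$\mathbb E[sc^P(b)-sc^P(a)]\le q\lambda.\tag{3}$$

It remains to show that the margin is rarely this small. We do so by giving the leader extra votes. (The second inequality below is needed only for Theorem 5.)

**Lemma 4.** *For integers $s,d\ge1$,*
$$\Pr[G_{s+d}\ge d]\ge\mathbb E\left[\Big(\frac{s+d}{r(M_s+d)}\Big)^d\right],\qquad\Pr[G_{s+d}>d]\le\mathbb E\left[\Big(\frac{s}{rM_s}\Big)^d\right].$$

*Proof.* Given a score vector with total $s$ and maximum $M$, add $d$ to its first maximal entry. The result has margin at least $d$, so it has a unique leader and the map is injective. Every vector with total $s+d$ and margin greater than $d$ is in the image. The map multiplies the multinomial probability by
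$$\prod_{j=1}^d\frac{s+j}{r(M+j)}.$$
As $1\le M\le s$, each factor lies between $\frac{s+d}{r(M+d)}$ and $\frac s{rM}$. Summing over all vectors gives both bounds. □

Take $d=\lfloor\sqrt{q\mu}\rfloor+1$. Then $d\le2\sqrt\mu$, so $d\le\lambda$ and $d<n$. Apply Lemma 4 with $s=n-d$, followed by Jensen's inequality and $\mathbb E[M_s]\le\mathbb E[M_n]$:
$$\Pr[G_n\ge d]\ge\Big(\frac{\mu}{\mu+2\lambda}\Big)^d\ge1-\frac{2d\lambda}{\mu}.\tag{4}$$

If the true margin is at least $d$ and $sc^P(b)-sc^P(a)<d$, then $a$ is the unique winner. By (3), Markov's inequality and (4), this fails with probability at most
$$\frac{q\lambda}d+\frac{2d\lambda}\mu\le6\sqrt{q\ln m}+4\sqrt{\frac{\ln m}{\mu}}.$$
Finally, average over $A$, using $\mu\ge n/m$, $\mathbb E[q]=(1-p)^k$ and the concavity of the square root. □

Theorem 3 contains OFB's upper bound, and contradicts their claim that $k=\Omega(\log m)$ is necessary. The faulty step is their Lemma 8. It asserts that for $k=o(\log m)$, the blank votes shift the difference between the two reported leaders by $\Omega(\sqrt{n/m})$ with constant probability. Given $A$, however, this shift has second moment $2qn/r$. This is $o(n/m)$ w.h.p. as soon as $k\to\infty$.

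The following lower bound takes its place. Let $\Phi$ be the standard normal distribution function.

**Theorem 5** (Avg. case lower bound, plurality)**.** *Fix $\gamma>0$. If $n=\omega(m\log^3m)$, $k\ge1$ and $(1-p)^k\ln m\ge\gamma$, then every predictor of the plurality winner errs with probability at least $\frac12\Phi(-\gamma^{-1/2})-o(1)$.*

*Proof.* We keep the notation above. We use the following consequence of Theorem 1 of Raab and Steger [1998]: if $r\to\infty$ and $s=\omega(r\log^3r)$, then with probability $1-o(1)$,
$$M_s\ge s/r+\sqrt{(s/r)\ln r}.\tag{5}$$

We have $k=O(\log\log m)$, and $|r-pm|\le m^{2/3}$ w.h.p. In that case
$$q=\prod_{j=0}^{k-1}\frac{m-r-j}{m-j}=(1+o(1))(1-p)^k.$$
Given $A$, the number $B$ of blank votes is binomial with mean $qn\to\infty$. So w.h.p. $\gamma n/(2\ln m)\le B\le(1-p/2)n$. Condition on such $A$ and $B$.

Let $d=\lceil\sqrt{\mu/\ln r}\,\rceil$ and $s=n-B-d$, so that $s=\Omega(n)$. By (5), w.h.p. $rM_s/s\ge1+1/d$, and always $rM_s/s\ge1$. Since $(1+1/d)^d\ge2$, Lemma 4 shows that the margin among the $s+d$ counted votes is at most $d$ with probability at least $1/2-o(1)$.

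Fix prefixes for which this happens. The predicted winner $a$ then has a rival $c$ that trails it by at most $d$ counted votes, and the predictor errs if $Y_c-Y_a>d$. This difference is a sum of $B$ independent mean-zero variables in $\{-1,0,1\}$, with total variance
$$\sigma^2=2B/r\ge\gamma\mu/\ln m\to\infty.$$
As $d/\sigma\le\gamma^{-1/2}+o(1)$, the central limit theorem for uniformly bounded summands gives $\Pr[Y_c-Y_a>d]\ge\Phi(-\gamma^{-1/2})-o(1)$. □

In summary, when $n=\omega(m\log^3m)$, top-$k$ voting finds the plurality winner w.h.p. exactly when $(1-p)^k\ln m\to0$. No other predictor has a lower threshold.

## 5 Conclusions

We have given elementary proofs of the Borda lower bound and the plurality upper bound for top-$k$ voting under impartial culture. Both proofs yield stronger bounds on $k$ than OFB's, with fewer voters. Borda requires almost the entire ranking, whereas plurality with unavailable candidates requires only $\Theta(\log\log m)$ entries.

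Two directions remain. The error probability in Lemma 2 is a very small constant, and it would be useful to have an equally short argument giving a realistic value. Also, Step 3 of that proof does not involve the voting rule at all. It may therefore give lower bounds for other rules in which about $\sqrt n$ unreported demotions can unseat the winner.

[^1]: The description of their method and of its consequence for Borda is from memory. None of our proofs depends on it.
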